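# Coherent Belief Change as Conditioning in Synchronous Systems with Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who conditions a prior never restores plausibility to an event that she has ruled out entirely. Friedman and Halpern call this property *coherence*. They studied synchronous systems with perfect recall in which plausibility is consistent with knowledge, and showed that every coherent such system can be simulated by one based on conditioning. Their simulation handles only formulas in which no temporal operator occurs under knowledge or plausibility, and they conjectured that this restriction can be removed. We prove the conjecture. In the same setting, we determine exactly when a system can be covered by one with priors, by a uniform one with priors, and by one with a single prior common to all agents. It follows that their persistence assumption adds no valid formulas in coherent uniform systems with qualitative measures, although it does for arbitrary measures. It also follows that if the agents in a coherent system know their own plausibility measures, they can all be given the same prior. This last result fails if the prior must be a κ-ranking, a possibility measure, or a preference ordering. Finally, for qualitative measures and the next-time language, we give a complete axiomatization of conditioning.

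## 1 Introduction

Suppose we are told what some agents know and believe at every moment, including what they believe about each other and about the future. Could they have reached these beliefs by conditioning a prior? If the answer is always yes, then conditioning is a way of describing belief change. If it is sometimes no, then conditioning is a substantive assumption, and we would like to know what it assumes.

Friedman and Halpern [FH97] posed this question in a framework that combines knowledge, time, and plausibility measures. They consider synchronous systems with perfect recall, in which agents give plausibility only to what they consider possible. We make these assumptions throughout. Conditioning clearly implies *coherence*: an event that is completely implausible stays that way. Inspired by a theorem of Diaconis and Zabell [DZ82], Friedman and Halpern proved a partial converse. Every coherent system can be simulated by a system with priors, as far as *temporally linear* formulas are concerned. These are the formulas in which the next-time operator does not occur inside an operator for knowledge or plausibility.

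The restriction matters. It excludes "Alice believes that it will rain tomorrow", and it excludes every statement about what an agent expects to believe. Friedman and Halpern conjectured that their theorem holds for all formulas. They also left open whether a condition called PERSIST, which they use to handle *uniform* systems, has logical consequences of its own.

We answer both questions, and go further in two directions. Our main tool is a *cover*, a system that projects onto a given one in a way that preserves every formula.

- A system has a cover with priors if and only if it is coherent. This proves the conjecture. The cover differs from the original system by one public coin toss per round.
- We characterize the systems that have a uniform cover with priors. They include all coherent uniform systems with qualitative measures, so PERSIST has no logical consequences for these systems. For arbitrary measures, we exhibit a formula that it does force.
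- If the system is coherent and every agent knows her own plausibility measure, then a *single* prior serves for all agents and all runs.
- For qualitative measures, the logic of conditioning is obtained by adding three axioms to the basic logic of knowledge, plausibility, and next time.

The proof of the conjecture itself is a short modification of the construction in [FH97], whose lexicographic sums we reuse. Uniform systems and common priors need more. There the prior cannot depend freely on the run, and an agent may know today that tomorrow she will believe the opposite of what she believes now. We obtain this behavior from an infinite partition in which the prior is not *conglomerable*. That phenomenon is familiar from finitely additive probability [Dub75], where Kadane, Schervish, and Seidenfeld [KSS96] describe it as reasoning to a foregone conclusion. Friedman, Halpern, and Koller [FHK00] showed that plausibility measures on infinite domains can violate infinitary laws in a similar way. To remove PERSIST we also borrow the one-time pad from cryptography [Sha49].

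Several other lines of work are related. Shmaya and Yariv [SY16] study how little Bayesian updating constrains the responses of a single subject when her view of the experiment is unrestricted. Van Benthem and Dégremont [BD08] characterize the temporal models generated by priority update of plausibility orders. Aumann's agreement theorem [Aum76] shows that a common probabilistic prior does constrain beliefs. It has analogues for well-founded plausibility orders [DR12] and for ranking functions on finite spaces [Sch26]. Dégremont and Roy [DR12] also show that agreement can fail without well-foundedness, and that common priors are not expressible in their language. Our result on common priors is a representation theorem: under the hypotheses above, *every* pattern of beliefs over time arises from a common plausibility measure.

Section 2 recalls the framework. Section 3 presents the representation theorem, its consequences, and its limits. Section 4 gives the axiomatization, and Section 5 concludes. The longer proofs are in Appendix A.

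## 2 Knowledge, Plausibility, and Priors

The definitions in this section are those of [FH97], in notation suited to synchronous systems.

### 2.1 Plausibility Spaces

A plausibility measure assigns values in a partially ordered set to events. Only the resulting order on events matters here. We therefore take a *plausibility space* $S$ to be a set $W$, its *carrier*, together with a preorder $\le$ on the subsets of $W$ such that $X\subseteq Y$ implies $X\le Y$. Arbitrary sets are compared by first intersecting them with $W$. We write $X<Y$ if $X\le Y$ and not $Y\le X$. A set $X$ is *null* if $X\le\emptyset$.

We write $S\models X\to Y$ if $X$ is null or $X\setminus Y<X\cap Y$. Note that $X$ is null exactly when $S\models X\to\emptyset$. Two spaces are *equivalent*, written $S\equiv S'$, if they satisfy the same conditionals $X\to Y$. In particular, equivalent spaces have the same null sets.

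The *restriction* $S|C$ has carrier $W\cap C$ and the inherited order. Thus $S|C\models X\to Y$ iff $S\models (X\cap C)\to Y$. Restriction is how we condition on $C$.

A space is *qualitative* if it satisfies the following two conditions.

**A2.** If $X,Y,Z$ are pairwise disjoint, $X\cup Y>Z$, and $X\cup Z>Y$, then $X>Y\cup Z$.

**A3.** The union of two null sets is null.

Qualitative spaces satisfy the OR rule: $X\to Z$ and $Y\to Z$ imply $(X\cup Y)\to Z$ [FH97, Section 2.3]. A space is *ranked* if $\le$ is total and, for all $X$ and $Y$, either $X\cup Y\le X$ or $X\cup Y\le Y$. Ranked spaces are qualitative.

### 2.2 Systems

There are $n\ge1$ agents. A *run* gives, at each time $m\in\mathbb N$, a state of the environment and a local state $r_i(m)$ for each agent $i$. A *system* $\mathcal I$ consists of a set $\mathcal R$ of runs, a truth assignment $\pi$ for each global state, and a plausibility space $\mathcal P_i(r,m)$ for each agent at each point $(r,m)$.

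**Throughout the paper, all systems are synchronous, have perfect recall, and satisfy CONS.** Synchrony means that an agent's local state determines the time. We may therefore describe her knowledge by the set of runs
$$\mathcal K_i(r,m)=\{s\in\mathcal R: s_i(m)=r_i(m)\},$$
which we call a *cell*. Perfect recall says that $\mathcal K_i(r,m+1)\subseteq\mathcal K_i(r,m)$. CONS says that the carrier of $\mathcal P_i(r,m)$ consists of points that $i$ considers possible, so we may regard it as a set of runs $W_i(r,m)\subseteq\mathcal K_i(r,m)$.

The language $\mathcal L^{KCT}$ is built from primitive propositions using Boolean connectives and the operators $K_i$, $\to_i$, and $\bigcirc$. Material implication is written $\Rightarrow$. Let $[\phi]_m$ be the set of runs $r$ such that $(\mathcal I,r,m)\models\phi$. The modal clauses are:

- $r\in[K_i\phi]_m$ iff $\mathcal K_i(r,m)\subseteq[\phi]_m$;
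- $r\in[\phi\to_i\psi]_m$ iff $\mathcal P_i(r,m)\models[\phi]_m\to[\psi]_m$;
- $r\in[\bigcirc\phi]_m$ iff $r\in[\phi]_{m+1}$.

Agent $i$ *believes* $\phi$ if $K_i(\mathit{true}\to_i\phi)$ holds. We abbreviate $\neg\phi\to_i\mathit{false}$ by $N_i\phi$.

We consider six optional properties. Each is required for all $i$, $r$, and $m$.

- **QUAL:** $\mathcal P_i(r,m)$ is qualitative.
- **RANK:** $\mathcal P_i(r,m)$ is ranked.
- **NORM:** $\mathcal R$ is not null in $\mathcal P_i(r,m)$.
- **REF:** $\{r\}$ is not null in $\mathcal P_i(r,m)$.
- **SDP:** if $s\in\mathcal K_i(r,m)$, then $\mathcal P_i(s,m)=\mathcal P_i(r,m)$.
- **UNIF:** if $s\in W_i(r,m)$, then $\mathcal P_i(s,m)=\mathcal P_i(r,m)$.

Under SDP an agent knows her plausibility measure. Under UNIF she may be unsure of it, but each measure is concentrated on runs where it is the one in use. By CONS, SDP implies UNIF.

### 2.3 Priors and Coherence

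A system satisfies **PRIOR** if, for each run $r$ and agent $i$, there is a space $Q_{r,i}$ on runs such that
$$\mathcal P_i(r,m)=Q_{r,i}\,|\,\mathcal K_i(r,m)\qquad\text{for all }m.$$
It has a *common prior* if $Q_{r,i}$ can be chosen independently of $r$ and $i$. A common prior implies SDP.

A system is *coherent* if every set of runs that is null in $\mathcal P_i(r,m)$ is null in $\mathcal P_i(r,m+1)$. It satisfies **PERSIST** if, whenever $s\in\mathcal K_i(r,m+1)$, we have $\mathcal P_i(s,m+1)=\mathcal P_i(r,m+1)$ iff $\mathcal P_i(s,m)=\mathcal P_i(r,m)$.

The result that we improve combines the two theorems of [FH97, Section 4.2].

**Theorem 1** [FH97]. *Let $\mathcal I$ be a coherent system satisfying a set $\mathcal A$ of the six properties. If $\mathcal A$ contains SDP or UNIF, suppose also that $\mathcal I$ satisfies PERSIST. Then there are a system $\mathcal I'$ satisfying PRIOR and $\mathcal A$, and a map $g$ from the runs of $\mathcal I$ to those of $\mathcal I'$, such that $(\mathcal I,r,m)\models\phi$ iff $(\mathcal I',g(r),m)\models\phi$ for all temporally linear $\phi$.*

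The conjecture of Friedman and Halpern is that, for $\mathcal A\subseteq\{\text{QUAL},\text{NORM},\text{REF},\text{RANK}\}$, this holds for all $\phi\in\mathcal L^{KCT}$.

## 3 Representing Belief Change by Conditioning

### 3.1 Covers

We adapt the notion of a bounded morphism from modal logic [BRV01]. A system $\mathcal I'$ *covers* $\mathcal I$ if there is a surjection $f:\mathcal R'\to\mathcal R$ such that, for all $i$, $m$, and $u\in\mathcal R'$:

1. the same primitive propositions hold at $(u,m)$ and at $(f(u),m)$;
2. $f$ maps $\mathcal K'_i(u,m)$ onto $\mathcal K_i(f(u),m)$;
3. for all $A,B\subseteq\mathcal R$, we have $\mathcal P'_i(u,m)\models f^{-1}A\to f^{-1}B$ iff $\mathcal P_i(f(u),m)\models A\to B$.

**Lemma 2.** *If $\mathcal I'$ covers $\mathcal I$ by $f$, then $(\mathcal I',u,m)\models\phi$ iff $(\mathcal I,f(u),m)\models\phi$, for all $\phi\in\mathcal L^{KCT}$. This remains true if we add until, past-time operators, and common knowledge to the language.*

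**Proof.** We show by induction on $\phi$ that, at every time, its extension in $\mathcal I'$ is the preimage of its extension in $\mathcal I$. Conditions 1, 2, and 3 give the cases of primitive propositions, $K_i$, and $\to_i$. Boolean and temporal operators are evaluated along a single run, so they commute with preimages. Common knowledge is an infinite conjunction of iterated knowledge statements. ∎

In particular, any right inverse of $f$ can serve as the map $g$ in Theorem 1.

### 3.2 The Representation Theorem

To state the theorem, we group together the runs in which an agent has had the same knowledge and equivalent plausibility measures so far. Her *type* at $(r,m)$ is
$$T_i(r,m)=\{s\in\mathcal K_i(r,m):\mathcal P_i(s,t)\equiv\mathcal P_i(r,t)\text{ for all }t\le m\}.$$
For each $i$ and $m$, the types partition $\mathcal R$, and $T_i(r,m+1)\subseteq T_i(r,m)$. We call a system *anchored* if
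$$\mathcal P_i(r,m)\,|\,T_i(r,m)\ \equiv\ \mathcal P_i(r,m)\qquad\text{for all } i,r,m.$$
In an anchored system, runs in which the agent has a different type play no part in her conditional beliefs.

**Theorem 3.** *Let $\mathcal I$ be a system.*

*(a) $\mathcal I$ has a cover satisfying PRIOR iff it is coherent.*

*(b) $\mathcal I$ has a cover satisfying PRIOR and UNIF iff it is coherent and anchored. The cover can be chosen to satisfy PERSIST as well.*

*(c) $\mathcal I$ has a cover with a common prior iff it is coherent and $T_i(r,m)=\mathcal K_i(r,m)$ for all $i,r,m$.*

*In each case, the cover can be chosen to satisfy all of those among QUAL, NORM, REF, and RANK that $\mathcal I$ satisfies.*

**Proof.** See Appendix A.2. ∎

The priors in the proof consist of *layers*. The layer for time $m$ reproduces the agent's measure at that time, and takes precedence over all later layers. Her next observation must make this layer null, so that the next one takes over. In [FH97] this is arranged by freezing the runs of the layer after time $m$, which gives them the wrong future. For part (a), we let these runs continue correctly, and have them mispredict the next toss of a public coin.

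This does not work for part (c), since one prior cannot mispredict the coin in every run. Instead, the agents observe natural numbers. The layer for agent $i$ at time $m$ treats her next number, and the numbers of all other agents, as larger than any given bound. Whichever number she then sees, the layer becomes null. It is also null in every cell of every other agent, which is why all the layers fit into one prior.

In part (b), the agent's prior must determine her type, while her knowledge must not reveal it. We show her the name of her type encrypted by a one-time pad, and concentrate her prior on the runs that use the actual key.

The conditions of Theorem 3 are usually automatic.

**Proposition 4.** *If $\mathcal I$ satisfies SDP, then $T_i(r,m)=\mathcal K_i(r,m)$ for all $i,r,m$. If $\mathcal I$ is coherent and satisfies UNIF and at least one of QUAL, REF, and PERSIST, then it is anchored.*

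**Proof.** See Appendix A.2. ∎

**Corollary 5.** *Let $\mathcal I$ be a coherent system satisfying a set $\mathcal A$ of the six properties. If $\mathcal A$ is $\{\mathrm{UNIF}\}$ or $\{\mathrm{UNIF},\mathrm{NORM}\}$, suppose also that $\mathcal I$ satisfies PERSIST. Then $\mathcal I$ has a cover satisfying PRIOR and $\mathcal A$. If $\mathrm{SDP}\in\mathcal A$, the cover can be chosen to have a common prior.*

**Proof.** If $\mathrm{SDP}\in\mathcal A$, use Proposition 4 and Theorem 3(c). If $\mathcal A$ contains UNIF but not SDP, then $\mathcal I$ satisfies QUAL, REF, or PERSIST, since RANK implies QUAL. So Proposition 4 and Theorem 3(b) apply. In the remaining cases, use Theorem 3(a). ∎

By Lemma 2, Theorem 1 therefore holds for all formulas. Moreover, PERSIST can be dropped for 62 of the 64 choices of $\mathcal A$. We show next that it cannot be dropped for the other two.

### 3.3 The Role of PERSIST

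**Corollary 6.** *Among coherent systems satisfying QUAL and UNIF, the same formulas are valid whether we require PRIOR, PERSIST, both, or neither.*

**Proof.** By Proposition 4 and Theorem 3(b), every such system has a cover satisfying QUAL, UNIF, PRIOR, and PERSIST. The cover is coherent, since it satisfies PRIOR. Now apply Lemma 2. ∎

Without QUAL, the answer is different.

**Example 7.** Consider one agent, let $\theta$ be $\mathit{true}\to p$, and let $\chi$ be
$$\bigl(\theta\wedge K(\theta\Rightarrow\bigcirc p)\bigr)\Rightarrow\bigcirc\theta .$$
This formula is valid in systems satisfying UNIF and either PRIOR or PERSIST. To see this, suppose that its antecedent holds at $(r,m)$, and let $s\in W(r,m+1)$. Then $s\in\mathcal K(r,m)$. We also have $\mathcal P(s,m)=\mathcal P(r,m)$: under PRIOR because $W(r,m+1)\subseteq W(r,m)$, and under PERSIST because $\mathcal P(s,m+1)=\mathcal P(r,m+1)$. So $\theta$ holds at $(s,m)$, and hence $p$ holds at $(s,m+1)$. Thus $W(r,m+1)\subseteq[p]_{m+1}$, and $\theta$ holds at $(r,m+1)$.

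Now take two runs $a$ and $b$ that the agent can never distinguish, with $p$ always true in $a$ and always false in $b$. At time 0, her space in $a$ has the non-null carrier $\{a\}$, and her space in $b$ has the non-null carrier $\{b\}$. At all later times, in both runs, her space has carrier $\{a,b\}$, with both singletons null and their union non-null. This system is coherent and satisfies UNIF and NORM. The formula $\theta$ holds at $(a,0)$, but not at $(b,0)$ or $(a,1)$. Hence $\chi$ fails at $(a,0)$. ∎

### 3.4 The Limits of the Representation

The covers in parts (b) and (c) use infinitely many possible observations and rather general priors. Neither feature can be avoided. Say that a system has *finite branching* if each cell at time $m$ contains only finitely many of the same agent's cells at time $m+1$. Let FC be the one-agent formula
$$\neg(\mathit{true}\to\mathit{false})\ \wedge\ (\mathit{true}\to\bigcirc\neg p)\ \wedge\ K{\bigcirc}(\mathit{true}\to p).$$
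It describes a foregone conclusion. The agent expects $p$ to be false tomorrow, and yet knows that tomorrow she will find $p$ plausible.

**Proposition 8.** *FC is satisfiable in a system with a ranked common prior. It is not satisfiable in a system satisfying PRIOR and UNIF if either*

*(a) the system satisfies QUAL and has finite branching, or*

*(b) the priors are given by κ-rankings, possibility measures, or preference orderings.*

**Proof.** See Appendix A.2. ∎

The obstruction in (a) is related to the reflection property for finitely branching ranked systems proved in [FH97, Section 4.1]. For ranked measures we can say more. A cover with finite branching is possible only if the original system already conditions at every step.

**Proposition 9.** *Suppose that $\mathcal I$ satisfies SDP and has a cover with finite branching that satisfies PRIOR, SDP, and RANK. Then $\mathcal P_i(r,m+1)\equiv\mathcal P_i(r,m)\,|\,\mathcal K_i(r,m+1)$ for all $i,r,m$.*

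**Proof.** See Appendix A.2. ∎

## 4 Axiomatizing Conditioning

Friedman and Halpern axiomatize systems in which no relation is assumed between the measures at different times. We now do the same for systems with priors.

Their system AX consists of propositional reasoning, the axioms and rules of S5 for each $K_i$, and the following for each $\to_i$ (we omit the subscript).

- **C1.** $\phi\to\phi$
- **C2.** $((\phi\to\psi)\wedge(\phi\to\xi))\Rightarrow(\phi\to(\psi\wedge\xi))$
- **C3.** $((\phi\to\xi)\wedge(\psi\to\xi))\Rightarrow((\phi\vee\psi)\to\xi)$
- **C4.** $((\phi\to\psi)\wedge(\phi\to\xi))\Rightarrow((\phi\wedge\psi)\to\xi)$
- **RC1.** From $\phi\Leftrightarrow\phi'$ infer $(\phi\to\psi)\Rightarrow(\phi'\to\psi)$
- **RC2.** From $\psi\Rightarrow\psi'$ infer $(\phi\to\psi)\Rightarrow(\phi\to\psi')$

Their system $\mathrm{AX}^T$ adds the distribution axiom and necessitation rule for $\bigcirc$, and the axiom $\bigcirc\phi\Leftrightarrow\neg{\bigcirc}\neg\phi$. Let $\mathrm{AX}^P$ be $\mathrm{AX}^T$ together with three more axioms:

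- **C9.** $K_i\phi\Rightarrow N_i\phi$
- **PR.** $K_i{\bigcirc}\phi\Rightarrow\bigcirc K_i\phi$
- **COH.** $N_i{\bigcirc}\phi\Rightarrow\bigcirc N_i\phi$

C9 and COH come from [FH97]. PR is the standard axiom for synchronous perfect recall [FHMV95, HMV04]. The optional properties correspond to the following axioms.

| Property | Name | Axiom |
|---|---|---|
| RANK | C5 | $((\phi\to_i\psi)\wedge\neg(\phi\to_i\neg\xi))\Rightarrow((\phi\wedge\xi)\to_i\psi)$ |
| NORM | C6 | $\neg(\mathit{true}\to_i\mathit{false})$ |
| REF | C7 | $N_i\phi\Rightarrow\phi$ |
| UNIF | C8 | $(\gamma\Rightarrow N_i\gamma)\wedge(\neg\gamma\Rightarrow N_i\neg\gamma)$, where $\gamma$ is $\phi\to_i\psi$ |
| SDP | C10 | $(\phi\to_i\psi)\Rightarrow K_i(\phi\to_i\psi)$ |

**Theorem 10.** *Let $\mathcal A\subseteq\{\mathrm{RANK},\mathrm{NORM},\mathrm{REF},\mathrm{UNIF},\mathrm{SDP}\}$. Then $\mathrm{AX}^P$, together with the axioms for $\mathcal A$, is sound and complete for $\mathcal L^{KCT}$ with respect to the systems satisfying QUAL, PRIOR, and $\mathcal A$. If $\mathrm{SDP}\in\mathcal A$, it is also complete with respect to those of these systems that have a common prior.*

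**Proof.** See Appendix A.3. ∎

No axiom relates the plausibility measures of different agents, even when their prior is common.

## 5 Conclusion

In synchronous systems with perfect recall, CONS, and qualitative measures, the assumption that agents condition a prior has no logical content beyond coherence. This remains so under any combination of the other properties we have considered. Under SDP, it remains so even if the prior is shared.

Section 3.4 shows where stronger laws of minimal change come from. They arise when conditioning is combined with restrictions on the prior or on the number of possible observations. We have not axiomatized these restricted classes, nor the languages with until or common knowledge, although Theorem 3 applies to those languages. Systems without synchrony or perfect recall also remain to be treated.

## A Proofs

### A.1 Operations on Plausibility Spaces

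Besides restriction, we use four constructions.

*Flat spaces.* In the flat space on $H$, all nonempty subsets of $H$ are equally plausible and non-null. This space is ranked.

*Images.* If $e$ is a map defined on the carrier $W$ of $S$, the image of $S$ under $e$ has carrier $e(W)$, with $X\le Y$ iff $e^{-1}X\le e^{-1}Y$ in $S$.

*Limits.* Given spaces $(S_k)_{k\in J}$ and an ultrafilter $\mathcal U$ on $J$, put $X\le Y$ iff $\{k:X\le Y\text{ in }S_k\}\in\mathcal U$. Any set containing the carriers of all the $S_k$ may serve as the carrier.

*Sums.* This is the lexicographic construction of [FH97], except that we let the carriers overlap. Let $(S_\lambda)$ be a well-ordered family of spaces. The *level* $\operatorname{lev}X$ is the least $\lambda$ such that $X$ is non-null in $S_\lambda$, or $\infty$ if there is none. The carrier of the sum is the union of the carriers. For $\lambda=\min(\operatorname{lev}X,\operatorname{lev}Y)$, we put $X\le Y$ iff $\lambda=\infty$ or $X\le Y$ in $S_\lambda$.

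**Lemma A.1.** *Restrictions, images, limits, and sums are plausibility spaces. They are qualitative (respectively, ranked) if all their ingredients are. A limit satisfies a conditional iff $S_k$ does for $\mathcal U$-almost all $k$.*

**Proof.** The claims for restrictions and images are immediate, since intersection with a fixed set and preimage both preserve inclusions, unions, and disjointness.

For fixed sets, each defining condition of a space, a qualitative space, or a ranked space is a Boolean combination of statements $X\le Y$. So is each conditional. Such a combination holds in the limit iff it holds for $\mathcal U$-almost all $k$.

In a sum, $X\le Y$ iff $\operatorname{lev}X>\operatorname{lev}Y$, or both levels are $\infty$, or both are $\lambda$ and $X\le Y$ in $S_\lambda$. This is a preorder extending inclusion, and its null sets are those of level $\infty$.

Suppose that the ingredients are qualitative. Then $\operatorname{lev}(X\cup Y)=\min(\operatorname{lev}X,\operatorname{lev}Y)$, which gives A3. The three comparisons in an instance of A2 are all decided at the least of the levels of $X$, $Y$, and $Z$. So A2 follows from A2 at that level.

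If the ingredients are ranked, the sum is clearly total. Suppose that $\lambda=\operatorname{lev}(X\cup Y)\ne\infty$ and, say, $X\cup Y\le X$ in $S_\lambda$. Then $\operatorname{lev}X=\lambda$, so $X\cup Y\le X$ in the sum. If $\lambda=\infty$, this holds trivially. ∎

**Lemma A.2.** *If $S$ is qualitative and the complement of $E$ is null, then $S|E\equiv S$.*

**Proof.** Write $X_1=X\cap E$ and $X_0=X\setminus E$. By A3, $X$ is null iff $X_1$ is. It remains to show that $X>Y$ iff $X_1>Y_1$, for disjoint $X$ and $Y$. In either case $X_1$ is non-null, and so is strictly above every null set.

If $X>Y$, then $X_1\cup X_0>Y$ and $X_1\cup Y>X_0$. By A2, $X_1>X_0\cup Y\ge Y_1$.

If $X_1>Y_1$, then $X_1\cup Y_0>Y_1$ and $X_1\cup Y_1>Y_0$. By A2, $X\ge X_1>Y$. ∎

The next lemma says when a single layer determines the result of conditioning a sum.

**Lemma A.3.** *Let $f:\mathcal R'\to\mathcal R$ and $C\subseteq\mathcal R'$, and write $\hat A=f^{-1}A\cap C$. Let $P$ be a space on a subset of $\mathcal R$, and let $Q$ be the sum of spaces $S_\mu$ on subsets of $\mathcal R'$. Suppose that, for some $\lambda$:*

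*(i) $C$ is null in $S_\mu$ for all $\mu<\lambda$;*

*(ii) $S_\lambda\models\hat A\to\hat B$ iff $P\models A\to B$, for all $A,B\subseteq\mathcal R$;*

*(iii) if $A$ is null in $P$, then $\hat A$ is null in $S_\mu$ for all $\mu>\lambda$.*

*Then $Q|C\models f^{-1}A\to f^{-1}B$ iff $P\models A\to B$, for all $A,B\subseteq\mathcal R$.*

**Proof.** Taking $B=\emptyset$ in (ii) shows that $\hat A$ is null in $S_\lambda$ iff $A$ is null in $P$. By (i) and (iii), every $\hat A$ therefore has level $\lambda$ or $\infty$. On sets of these two levels, $Q$ and $S_\lambda$ induce the same order. The sets $\hat A$ are closed under intersection and difference, so $Q\models\hat A\to\hat B$ iff $S_\lambda\models\hat A\to\hat B$. Now apply (ii). ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.** We first prove that the conditions are necessary, and then give two constructions.

*Necessity.* Suppose that $\mathcal I'$ satisfies PRIOR and covers $\mathcal I$ by $f$. Let $f(u)=r$. A set $A$ is null in $\mathcal P_i(r,m)$ iff $f^{-1}A$ is null in $\mathcal P'_i(u,m)$. Since $\mathcal P'_i(u,m+1)$ is a restriction of $\mathcal P'_i(u,m)$, null sets stay null. Hence $\mathcal I$ is coherent.

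Suppose that $\mathcal I'$ also satisfies UNIF, and let $v\in W'_i(u,m)$. For $t\le m$, PRIOR gives $v\in W'_i(u,t)$, so $\mathcal P'_i(v,t)=\mathcal P'_i(u,t)$. It follows that $\mathcal P_i(f(v),t)\equiv\mathcal P_i(r,t)$. Since $f(v)\in\mathcal K_i(r,m)$, we get $f(v)\in T_i(r,m)$. Thus $f^{-1}A$ and $f^{-1}(A\cap T_i(r,m))$ agree on the carrier of $\mathcal P'_i(u,m)$. By condition 3 for covers, $\mathcal I$ is anchored.

Suppose that $\mathcal I'$ has a common prior. Each $s\in\mathcal K_i(r,m)$ is $f(v)$ for some $v\in\mathcal K'_i(u,m)$. We have $\mathcal P'_i(v,t)=\mathcal P'_i(u,t)$ for all $t\le m$, so $s\in T_i(r,m)$.

*The construction for (a).* Let $\mathcal I$ be coherent. Put $\mathcal R'=\mathcal R\times\{0,1\}^{\mathbb N}$ and $f(r,x)=r$. In the run $u=(r,x)$, the environment state and truth assignment are those of $r$. Agent $i$'s local state at time $m$ is $(r_i(m),x_0,\dots,x_m)$. Synchrony, perfect recall, and conditions 1 and 2 for covers are immediate.

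Fix $u=(r,x)$ and $i$. Let $x^{(t)}$ be $x$ with the bit at position $t+1$ flipped. Let $S_t$ be the image of $\mathcal P_i(r,t)$ under $s\mapsto(s,x^{(t)})$. The prior $Q_{u,i}$ is the sum of $S_0,S_1,\dots$. If $\mathcal I$ satisfies REF, we append the flat space on $\{u\}$ as a last summand. We define $\mathcal P'_i(u,m)=Q_{u,i}|\mathcal K'_i(u,m)$, so PRIOR and CONS hold.

To obtain condition 3, we apply Lemma A.3 with $C=\mathcal K'_i(u,m)$, $P=\mathcal P_i(r,m)$, and $\lambda=m$.

- For $t<m$, the carrier of $S_t$ misses $C$, because the flipped bit has been observed. This gives (i).
- The carrier of $S_m$ lies in $C$, by CONS. This gives (ii).
- If $A$ is null in $P$, then it is null in $\mathcal P_i(r,t)$ for all $t>m$, by coherence. So $\hat A$ is null in $S_t$. Under REF we also have $r\notin A$, so $\hat A$ is null in the flat space. This gives (iii).

QUAL and RANK are preserved by Lemma A.1, and NORM is preserved by every cover. If $\mathcal I$ satisfies REF, the flat summand makes $\{u\}$ non-null, so $\mathcal I'$ satisfies REF.

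*The construction for (b) and (c): runs.* Let $\mathcal I$ be coherent and anchored. The hypothesis of (c) implies anchoring, by CONS. Choose an abelian group $G$ and elements $c_i(r,m)\in G$ such that
$$\text{for } s\in\mathcal K_i(r,m):\qquad c_i(s,m)=c_i(r,m)\iff s\in T_i(r,m). \tag{1}$$
For (b), take $G$ to be the subsets of $\mathcal R$ under symmetric difference, with $c_i(r,m)=T_i(r,m)$. For (c), take $G=\{0\}$.

The runs of $\mathcal I'$ are all triples $u=(r,x,g)$, where $r\in\mathcal R$ and $x_{i,t}\in\mathbb N$, $g_{i,t}\in G$ for each agent $i$ and time $t$. Put $f(u)=r$. The environment state and truth assignment are those of $r$. Agent $i$'s local state at time $m$ consists of $r_i(m)$ and the pairs $(x_{i,t},g_{i,t})$ for $t\le m$. Again synchrony, perfect recall, and conditions 1 and 2 are immediate.

Agent $i$'s *key* in $u$ is the sequence
$$\operatorname{key}_i(u)=\bigl(g_{i,t}-c_i(r,t)\bigr)_{t\in\mathbb N}.$$
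Let $H_i(u)$ be the set of runs in which she has this key, and let $D_i(u,m)=\mathcal K'_i(u,m)\cap H_i(u)$. For fixed $i$ and $m$, the sets $D_i(u,m)$ partition $\mathcal R'$. Two runs in the same one of these sets agree on both $g_{i,m}$ and the key. So (1) gives
$$v\in D_i(u,m)\ \Longrightarrow\ f(v)\in T_i(f(u),m). \tag{2}$$

*Layers.* Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For each triple $(i,m,D)$, where $D$ is one of the sets $D_i(\cdot,m)$, choose a *representative* $u=(r,x,g)\in D$. For $k\in\mathbb N$ and $s\in T_i(r,m)$, define $e_k(s)=(s,y,h)$ by
$$y_{j,t}=\begin{cases}x_{i,t}&\text{if } j=i\text{ and }t\le m,\\ k&\text{otherwise,}\end{cases}\qquad
h_{j,t}=\begin{cases}\operatorname{key}_i(u)_t+c_i(s,t)&\text{if } j=i,\\ 0&\text{otherwise.}\end{cases}$$
Agent $i$ has the same key in $e_k(s)$ as in $u$. For $t\le m$ we have $s\in T_i(r,t)$, so $h_{i,t}=g_{i,t}$ by (1). Hence $e_k(s)\in D$.

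The *layer* $L(i,m,D)$ is the $\mathcal U$-limit of the images of $\mathcal P_i(r,m)|T_i(r,m)$ under the maps $e_k$. We take its carrier to be $D$. It has two properties.

**(L1)** For every $v\in D$, we have $L(i,m,D)\models f^{-1}A\to f^{-1}B$ iff $\mathcal P_i(f(v),m)\models A\to B$.

Indeed, $f(e_k(s))=s$ for every $k$. So the left side holds iff $\mathcal P_i(r,m)|T_i(r,m)\models A\to B$. This space is equivalent to $\mathcal P_i(r,m)$ by anchoring, and hence to $\mathcal P_i(f(v),m)$ by (2).

**(L2)** A cell $\mathcal K'_j(v,t)$ is null in $L(i,m,D)$ if $j\ne i$, or if $j=i$ and $t>m$.

Indeed, such a cell fixes the coordinate $y_{j,0}$ in the first case, and $y_{i,m+1}$ in the second. It therefore meets the range of $e_k$ for at most one $k$, and $\mathcal U$ is nonprincipal.

*Priors.* Well-order the triples $(i,m,D)$ so that those with smaller $m$ come first. Fix $u$ and $i$, and write $H=H_i(u)$.

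- For (b), let $Q_{u,i}$ be the sum of the layers $L(i,t,D')$ with $t\in\mathbb N$ and $D'\subseteq H$.
- For (c), where $H=\mathcal R'$, let $Q_{u,i}$ be the sum of all layers of all agents.

In both cases, if $\mathcal I$ satisfies REF, we append the flat space on $H$. The carrier of $Q_{u,i}$ is $H$. In (b) this prior depends only on $i$ and $H$, and in (c) it is common. Define $\mathcal P'_i(u,m)=Q_{u,i}|\mathcal K'_i(u,m)$.

*Verification.* Put $r=f(u)$, $C=\mathcal K'_i(u,m)$, and $D=C\cap H$. We apply Lemma A.3 with $P=\mathcal P_i(r,m)$ and $S_\lambda=L(i,m,D)$. Condition (ii) is (L1), since the carrier $D$ lies in $C$.

By (L2), $C$ is null in all layers of other agents, and in all of $i$'s layers for times $t<m$. It is disjoint from the carriers of her other summands for time $m$. This gives (i), and it gives (iii) for these layers.

For the rest of (iii), let $A$ be null in $P$. Consider a summand $L(i,t,D')$ with $t>m$. If $D'$ misses $C$, there is nothing to prove. Otherwise $D'\subseteq D$, by perfect recall. Take $v\in D'$. By (2), $A$ is null in $\mathcal P_i(f(v),m)$. By coherence, it is null in $\mathcal P_i(f(v),t)$. By (L1), $f^{-1}A$ is null in $L(i,t,D')$, and hence so is $\hat A$.

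Finally, consider the flat summand, which is present only under REF. If $v\in\hat A\cap H$, then $v\in D$. By (2), $A$ is null in $\mathcal P_i(f(v),m)$. Since $f(v)\in A$, this contradicts REF. So $\hat A\cap H=\emptyset$, and (iii) holds. Thus $\mathcal I'$ covers $\mathcal I$.

The carrier of $\mathcal P'_i(u,m)$ is the nonempty set $D_i(u,m)$. Hence, for $v\in\mathcal K'_i(u,m)$, we have $\mathcal P'_i(v,m)=\mathcal P'_i(u,m)$ iff $\operatorname{key}_i(v)=\operatorname{key}_i(u)$. This gives UNIF. It also gives PERSIST, since the key does not depend on $m$. QUAL, RANK, NORM, and REF are preserved for the same reasons as in (a). ∎

**Proof of Proposition 4.** Suppose that SDP holds and $s\in\mathcal K_i(r,m)$. For $t\le m$, perfect recall gives $s\in\mathcal K_i(r,t)$, so $\mathcal P_i(s,t)=\mathcal P_i(r,t)$. Thus $s\in T_i(r,m)$.

Now let $\mathcal I$ be coherent and satisfy UNIF. By UNIF and CONS,
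$$\bigcap_{t\le m}W_i(r,t)\subseteq T_i(r,m). \tag{3}$$

Suppose that QUAL holds. The complement of each $W_i(r,t)$ is null in $\mathcal P_i(r,t)$, and hence, for $t\le m$, in $\mathcal P_i(r,m)$. By (3) and A3, the complement of $T_i(r,m)$ is null in $\mathcal P_i(r,m)$. Anchoring follows from Lemma A.2.

In the other two cases we show that $W_i(r,m)\subseteq T_i(r,m)$, which implies anchoring. Let $s\in W_i(r,m)$, so that $\mathcal P_i(s,m)=\mathcal P_i(r,m)$.

Under PERSIST, downward induction gives $\mathcal P_i(s,t)=\mathcal P_i(r,t)$ for all $t\le m$. So $s\in T_i(r,m)$.

Under REF, $\{s\}$ is non-null in $\mathcal P_i(r,m)$. By coherence, it is non-null in $\mathcal P_i(r,t)$ for all $t\le m$. So $s$ belongs to each of these carriers, and (3) applies. ∎

**Proof of Proposition 8.** Take two indistinguishable runs $a$ and $b$, with $p$ always true in $a$ and always false in $b$. In both runs, use the ranking $\emptyset<\{a\}<\{b\}$ at time 0, and $\emptyset<\{b\}<\{a\}$ afterwards. This system is coherent and satisfies SDP and RANK, and FC holds at time 0. By Theorem 3(c) and Lemma 2, FC holds in a system with a common prior. That prior is ranked, by Lemma A.1.

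For the negative claims, suppose that FC holds at $(r,m)$ in a system satisfying PRIOR and UNIF. Let $P=\mathcal P(r,m)$, let $W$ be its carrier, and let $Y=[p]_{m+1}$. The first two conjuncts say that $W$ is non-null and that
$$W\cap Y<W\setminus Y. \tag{4}$$
Let $C$ be any cell at time $m+1$ that meets $W$, and pick $s\in C\cap W$. By PRIOR and UNIF, $\mathcal P(s,m+1)=\mathcal P(s,m)|C=P|C$. The third conjunct therefore gives
$$P\models C\to Y. \tag{5}$$
These cells cover $W$.

In case (a) there are finitely many of them. The OR rule gives $P\models W\to Y$, contradicting (4).

For κ-rankings and possibility measures, the plausibility of any union is the supremum of the plausibilities of its parts. By (5), $(C\cap W)\setminus Y\le W\cap Y$ for each $C$. Hence $W\setminus Y\le W\cap Y$, again contradicting (4).

For a preference ordering $\prec$, the conditional $X\to Z$ holds if, for every $w\in X$, there is a $w'\preceq w$ in $X\cap Z$ such that every element of $X$ preferred to $w'$ lies in $Z$ [FH97, Section 2.3]. So the second conjunct of FC provides some $w\in W\setminus Y$ to which no element of $W\cap Y$ is preferred. Applying (5) to the cell containing $w$ gives some $w'\preceq w$ in $W\cap Y$. Since $w'\neq w$, we have $w'\prec w$, a contradiction. ∎

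**Proof of Proposition 9.** Let $f$ be the covering map, and choose $u$ with $f(u)=r$. Put $P'=\mathcal P'_i(u,m)$ and $E=\mathcal K_i(r,m+1)$.

The cell $\mathcal K'_i(u,m)$ splits into finitely many cells at time $m+1$, each of which $f$ maps onto a cell of $\mathcal I$. Let $C_1,\dots,C_l$ be those mapped onto $E$, so that $l\ge1$. By PRIOR and SDP, the agent's space at time $m+1$ throughout $C_j$ is $P'|C_j$. Since $\mathcal I$ also satisfies SDP, for every $j$ we have
$$P'\models(f^{-1}A\cap C_j)\to f^{-1}B\quad\text{iff}\quad\mathcal P_i(r,m+1)\models A\to B.$$

Write $X_j=f^{-1}A\cap C_j$ and $Z=f^{-1}B$. If all the conditionals $X_j\to Z$ hold, then $\bigcup_jX_j\to Z$ holds by the OR rule. If they all fail, then each $X_j$ is non-null and $X_j\cap Z\le X_j\setminus Z$. As $P'$ is ranked, the same is true of $\bigcup_jX_j$, so $\bigcup_jX_j\to Z$ fails.

Finally, $\bigcup_jX_j=f^{-1}(A\cap E)\cap\mathcal K'_i(u,m)$. By condition 3 for covers, $\mathcal P_i(r,m)\models(A\cap E)\to B$ iff $\mathcal P_i(r,m+1)\models A\to B$. ∎

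### A.3 Proofs for Section 4

We use two published results. First, $\mathrm{AX}^T$ is sound for qualitative systems, and each of C5–C10 is sound given the corresponding property, with C9 corresponding to CONS [FH97, Sections 2.8 and 3.3]. Second, we use the following case of the completeness theorem in [FH97, Section 2.8], which builds on [Bur81, FH01].

**Fact.** *A formula without $\bigcirc$ that is consistent with AX (respectively, AX and C5) is true at some world of a Kripke structure for knowledge and plausibility whose spaces are qualitative (respectively, ranked).*

Fix $\mathcal A$. From now on, consistency refers to $\mathrm{AX}^P$ with the axioms for $\mathcal A$. The operator $N_i$ is a normal modality: necessitation follows from C1 and RC1, closure under conjunction from C3 and RC1, and monotonicity from RC2, C4, and RC1.

For a maximal consistent set $V$, let $V^+=\{\phi:\bigcirc\phi\in V\}$. The axioms for $\bigcirc$ make $V^+$ maximal consistent. Let $V^0=V$ and $V^{m+1}=(V^m)^+$. With $U$ ranging over maximal consistent sets, define
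$$\mathsf k_i(V)=\{U:\phi\in U\text{ whenever }K_i\phi\in V\},\qquad \mathsf w_i(V)=\{U:\phi\in U\text{ whenever }N_i\phi\in V\}.$$
By the usual facts about canonical models [BRV01], $K_i\phi\in V$ iff $\phi$ belongs to every member of $\mathsf k_i(V)$, and likewise for $N_i$ and $\mathsf w_i(V)$. The sets $\mathsf k_i(V)$ are the classes of an equivalence relation. By C9, $\mathsf w_i(V)\subseteq\mathsf k_i(V)$.

**Lemma A.4.** *Every $U'\in\mathsf k_i(V^+)$ is $U^+$ for some $U\in\mathsf k_i(V)$. The same holds with $\mathsf w_i$ in place of $\mathsf k_i$.*

**Proof.** Let $\Box$ be $K_i$ or $N_i$, as appropriate. Suppose that $\{\phi:\Box\phi\in V\}\cup\{\bigcirc\psi:\psi\in U'\}$ is inconsistent. Since $\bigcirc$ commutes with Boolean connectives, $\Box{\bigcirc}\neg\psi\in V$ for some $\psi\in U'$. By PR or COH, $\Box\neg\psi\in V^+$. Then $\neg\psi\in U'$, which is impossible. So the set is consistent, and any maximal consistent extension $U$ of it is as required. ∎

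**Lemma A.5.** *Let $\rho$ map a set $X$ onto $\mathsf w_i(V)$, and write $\|\phi\|=\{x\in X:\phi\in\rho(x)\}$. There is a qualitative space $S$ with carrier $X$, in which no nonempty subset of $X$ is null, such that for all $\phi$ and $\psi$,*
$$S\models\|\phi\|\to\|\psi\|\quad\text{iff}\quad(\phi\to_i\psi)\in V. \tag{6}$$
*If $\mathrm{RANK}\in\mathcal A$, then $S$ can be taken to be ranked.*

**Proof.** We first obtain (6) for the formulas in a finite nonempty set $\Phi=\{\phi_1,\dots,\phi_l\}$. For $a\in\{0,1\}^l$, let $\alpha_a$ be the conjunction of the $\phi_j$ with $a_j=1$ and the $\neg\phi_j$ with $a_j=0$. For $J\subseteq\{0,1\}^l$, let $\alpha_J=\bigvee_{a\in J}\alpha_a$. Define $\beta_J$ in the same way, using new primitive propositions $p_1,\dots,p_l$ in place of the $\phi_j$.

Form the conjunction of those conditionals $\beta_J\to_i\beta_{J'}$ for which $(\alpha_J\to_i\alpha_{J'})\in V$, and the negations of the others. It is consistent with AX, and with C5 if $\mathrm{RANK}\in\mathcal A$. Otherwise, substituting $\phi_j$ for $p_j$ in a refutation would refute a member of $V$.

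By the Fact, the conjunction is true at some world. Take the image of agent $i$'s space at that world under the map that records the truth values of the $p_j$. This is a qualitative (or ranked) space $S_0$ on a subset of $\{0,1\}^l$, and
$$S_0\models J\to J'\quad\text{iff}\quad(\alpha_J\to_i\alpha_{J'})\in V.$$

Let $E$ be the set of $a$ such that $\{a\}$ is non-null in $S_0$. By A3 and Lemma A.2, $S_0|E\equiv S_0$. If $a\in E$, then $N_i\neg\alpha_a\notin V$, so we can choose $x_a\in X$ with $\alpha_a\in\rho(x_a)$. Let $S_\Phi$ be the image of $S_0|E$ under $a\mapsto x_a$. We have $x_a\in\|\phi_j\|$ iff $a_j=1$. By RC1 and RC2, $S_\Phi$ satisfies (6) for all $\phi,\psi\in\Phi$.

Now take an ultrafilter on the collection of all such $\Phi$ that contains $\{\Phi:\phi\in\Phi\}$ for every formula $\phi$. One exists, since these sets have the finite intersection property. By Lemma A.1, the limit $S^*$ of the $S_\Phi$ is qualitative (or ranked) and satisfies (6) for all formulas.

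Let $S$ be the sum of $S^*$ followed by the flat space on $X$. No nonempty subset of $X$ is null in $S$. If $\|\phi\|$ is null in $S^*$, then $N_i\neg\phi\in V$ by (6), so $\|\phi\|=\emptyset$. The flat summand therefore changes no comparison between sets of the form $\|\phi\|$, and (6) still holds. ∎

**Proof of Theorem 10.** For soundness, it remains to check PR and COH. PR follows from perfect recall. COH follows from coherence, which PRIOR implies.

For completeness, we build a coherent system satisfying QUAL and $\mathcal A$ in which every consistent formula is true somewhere. Corollary 5 and Lemma 2 then give a system with priors that has the same properties, and a common prior if $\mathrm{SDP}\in\mathcal A$.

There is one run for each maximal consistent set $V$. At time $m$, its environment state is $V^m$, and $p$ is true iff $p\in V^m$. Agent $i$'s local state is the sequence $(\mathsf k_i(V^0),\dots,\mathsf k_i(V^m))$. The system is synchronous and has perfect recall, and
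$$\mathcal K_i(V,m)=\{U:U^t\in\mathsf k_i(V^t)\text{ for all }t\le m\}.$$
Define
$$W_i(V,m)=\{U:U^t\in\mathsf w_i(V^t)\text{ for all }t\le m\}\subseteq\mathcal K_i(V,m).$$
Applying Lemma A.4 $m$ times, we see that $U\mapsto U^m$ maps $\mathcal K_i(V,m)$ onto $\mathsf k_i(V^m)$, and maps $W_i(V,m)$ onto $\mathsf w_i(V^m)$.

Let $\mathcal P_i(V,m)$ be a space given by Lemma A.5 for $V^m$, with $X=W_i(V,m)$ and $\rho(U)=U^m$. The requirements on this space depend only on $i$, $m$, the set $W_i(V,m)$, and the formulas $\phi\to_i\psi$ in $V^m$. We make the same choice whenever these data are the same.

An induction on $\phi$ shows that $\phi$ holds at $(V,m)$ iff $\phi\in V^m$. The case of $K_i$ uses the first of the two surjections, the case of $\to_i$ uses (6), and the case of $\bigcirc$ is the definition of $V^{m+1}$. So every consistent formula is true at some point.

The system satisfies CONS and QUAL. A set is null in $\mathcal P_i(V,m)$ iff it misses $W_i(V,m)$. Since $W_i(V,m+1)\subseteq W_i(V,m)$, the system is coherent. It remains to check the properties in $\mathcal A$.

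- RANK follows from Lemma A.5.
- NORM follows from C6 and (6).
- For REF, C7 gives $V^t\in\mathsf w_i(V^t)$ for all $t$. So $V\in W_i(V,m)$, and $\{V\}$ is non-null.
- For UNIF, let $U\in W_i(V,m)$. By C8, $U^t$ and $V^t$ contain the same formulas of the form $\phi\to_i\psi$, for each $t\le m$. These formulas determine $\mathsf w_i$, so $W_i(U,m)=W_i(V,m)$. By our choice of spaces, $\mathcal P_i(U,m)=\mathcal P_i(V,m)$.
- For SDP, let $U\in\mathcal K_i(V,m)$. By C10 and the symmetry of the relation $\mathsf k_i$, the sets $U^t$ and $V^t$ again contain the same formulas $\phi\to_i\psi$ for each $t\le m$. We conclude as for UNIF. ∎
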